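# Optimal Massively Parallel Algorithms for k-Center Clustering and Diversity Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In every metric space, a sequential greedy algorithm approximates $k$-center clustering and $k$-diversity maximization within a factor of 2, which is optimal unless P = NP. In the massively parallel computation (MPC) model, Haqi and Zarrabi-Zadeh (SPAA 2023) obtained the factor $2+\varepsilon$ for both problems. Their algorithms take $O(\frac1\gamma\log\frac1\varepsilon)$ rounds on $m=n^\gamma$ machines with $\tilde O(n/m+mk)$ memory each.

We obtain the factor exactly 2 for both problems in two communication rounds, with $O(n/m+m(k+\log n))$ memory per machine. For $k\ge\log n$ and the best choice of $m$, this memory is $O(\sqrt{nk})$. We prove matching lower bounds for algorithms that treat points as indivisible and use linear total memory: any factor below 3 requires local memory $\Omega(n)$ in one round and $\Omega(\sqrt{nk})$ in two. With a larger constant number of rounds, we keep the factor 2 and replace the term $mk$ by $kn^\delta$, for any constant $\delta>0$. The same technique gives the optimal factor 3 for the $k$-supplier problem.

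**Keywords:** $k$-center clustering, diversity maximization, random sampling, massively parallel algorithms, lower bounds.

## 1 INTRODUCTION

Let $V$ be a set of $n$ points in a metric space. The *$k$-center* problem asks for at most $k$ points of $V$ that cover $V$ with the smallest possible radius. The *$k$-diversity* problem asks for $k$ points of $V$ whose closest pair is as far apart as possible. The farthest-point greedy algorithm, known as GMM, is a 2-approximation for both [12, 24], and any smaller factor is NP-hard [16, 24].

We study the two problems in the MPC model [19]. The input is divided arbitrarily among $m$ machines, which alternate between local computation and exchanging messages. The messages that a machine sends or receives in one exchange must fit in its memory, and a designated central machine must hold the output at the end. We count each exchange as one *round*. Papers that count computation phases report a number larger by one, so the "two-round" coreset algorithms of [18, 22] take one round here.

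GMM makes $k$ choices, each depending on all earlier ones. A common way to avoid this dependence is to guess a distance threshold and compute an independent set at that threshold. Searching for the right threshold then costs extra rounds and an additive $\varepsilon$ in the approximation factor. Our algorithms treat all thresholds together.

### 1.1 Our Contribution

The following results hold in every metric space.

- **Factor 2 in two rounds.** We give two-round 2-approximation algorithms for $k$-center and $k$-diversity with $O(n/m+m(k+\log n))$ memory per machine (Theorems 3 and 7). This improves both the factor and the round count of [15] within the same memory bound.

- **Factor 2 with small memory.** For any local memory $s\ge k\ln^4n$ and linear total memory, we obtain the factor 2 in $O\big(\frac{\log(n/k)}{\log(s/k)}\log_s n\big)$ rounds (Theorem 9). This is constant for $s=kn^\delta$. In comparison, the bound $n/m+mk$ is never below $\sqrt{nk}$.

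- **Factor 2 with small communication.** For any number of machines and any constant $\delta>0$, a constant number of rounds suffices with $O(kn^\delta)$ communication and $O(n/m+kn^\delta)$ memory per machine (Theorem 10). The algorithms of [15] use $\tilde O(mk)$ communication.

- **Lower bounds.** Consider algorithms that treat points as indivisible and achieve a factor below 3 for either problem. With linear total memory, they need local memory $\Omega(n)$ in one round and $\Omega(\sqrt{nk})$ in two (Theorem 12). Our two-round algorithm is therefore optimal in this class for $k\ge\log n$. In any constant number $t$ of rounds, they need communication $\Omega(k(n/(mk))^{1/t})$ (Theorem 13).

- **Factor 3 for $k$-supplier.** Each upper bound extends to $k$-supplier with the optimal factor 3, at the cost of a few more rounds (Theorem 14). This improves the factor $3+\varepsilon$ of [15].

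The algorithms run in polynomial time and only compare distances. They need no estimate of the optimum and no bound on the aspect ratio. Their output is always correct, and their resource bounds hold with high probability.

There are two main ideas. First, one run of GMM on a random sample prunes the input for all thresholds simultaneously. Second, repeating this pruning requires knowing where to cut the greedy sequence, but an approximate cut is enough. It loses only a few points of the solution, and these can be recovered with no loss in distance.

### 1.2 Related Work

For $k$-center, Ene et al. [10] gave a constant-round 10-approximation with memory about $kn^\delta$. Malkomes et al. [22] gave a 4-approximation with memory $O(\sqrt{nk})$. Iterating the latter algorithm reduces the memory, but adds 2 to the factor per iteration [23]. For $k$-diversity, composable coresets give the factor 6 [18]. Haqi and Zarrabi-Zadeh [15] reached $2+\varepsilon$ for both problems using bounded maximal independent sets in threshold graphs. More is known for doubling metrics [3], and for Euclidean spaces, where the local memory can be smaller than $k$ [2, 6, 7].

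The work closest to our two-round algorithm is by Im and Moseley [17]. They gave a sampling-based 2-approximation for $k$-center in three MapReduce rounds when the optimal radius is known. They also announced a four-round version without that assumption; see the account in [23]. Our algorithm has three computation phases, does not need the optimum, and also solves $k$-diversity.

Aghamolaei and Ghodsi [1] state a constant-round 2-approximation for $k$-center with $O(k^2m)$ communication. That bound is incompatible with Theorem 13 when $k$ and $m$ are large constants and $n$ grows, and we do not use it. Chiplunkar et al. [4] proved a one-round lower bound of 4 on the $k$-center factor for algorithms that forward input points. The one-round case of Theorem 12 is thus essentially known for $k$-center.

Sampling, solving the sample, and discarding the elements that the solution handles is the filtering, or sample-and-prune, method of [20, 21]. For one fixed threshold, it finds a bounded maximal independent set in $O(1/\delta)$ sampling steps with samples of size $\tilde O(kn^\delta)$. Adding a search over thresholds gives the factor $2+\varepsilon$, or 2 if distances are short integers. We do not claim these consequences as new. Theorem 9 achieves the factor 2 for arbitrary distances, with asymptotically no more sampling steps than this method spends on a single threshold.

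Lemma 5 is a sampling lemma in the tradition of Clarkson [5] and Gärtner and Welzl [11]. Repeatedly shrinking an error in the number of centers also appears, by different means, in recent work on Euclidean $k$-median and $k$-means [8].

## 2 PRELIMINARIES

The input $V$ consists of more than $k$ and at most $n$ distinct points of a metric space with distance function $d$. Each machine starts with $O(n/m)$ of them. A point or a distance occupies $O(1)$ words, and a machine can evaluate the distance between any two points that it holds. Ties between points are broken by a fixed order. We assume that $n$ is sufficiently large, and "w.h.p." means with probability $1-O(1/n)$. A *$p$-sample* of a set contains each element independently with probability $p$.

### 2.1 Diversity and Certificates

Write $r(X,Y)=\max_{x\in X}d(x,Y)$, with $d(x,\varnothing)=\infty$ and $r(\varnothing,Y)=0$. Let $\operatorname{div}(X)$ be the smallest distance between two distinct points of $X$, or $\infty$ if $|X|\le1$. Let $\operatorname{div}_k(V)$ be the largest diversity of a $k$-subset of $V$.

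**Definition 1.** *A pair $(D,I)$ of subsets of $V$ is a partial $k$-certificate if*
$$|D|\le k,\qquad |I|\le k+1,\qquad r(V,D)\le\operatorname{div}(I).$$
*Its deficit is $k+1-|I|$. A $k$-certificate is a partial $k$-certificate of deficit zero.*

The pair $(\varnothing,\varnothing)$ is a partial $k$-certificate of deficit $k+1$. Since $|V|>k$, we have $r(V,D)>0$ whenever $|D|\le k$.

### 2.2 GMM Algorithm

We use a version of GMM that starts from a seed set $I$ with $|I|\le k$ and extends it by points of a set $R$.

**Algorithm 1** GMM$(I,R)$

1. Let $q=k+1-|I|$, $I_0=I$, and $\rho_0=\infty$.
2. For $i=1,\dots,q$:
   - Let $\rho_i=r(R,I_{i-1})$.
   - If $\rho_i>0$, obtain $I_i$ by adding to $I_{i-1}$ the point of $R$ farthest from it. Otherwise let $I_i=I_{i-1}$.
3. Return the sets $I_i$ and the radii $\rho_i$.

The added points and the radii form the *trace* of the run, which takes $O(q)$ words. The radii are nonincreasing. Hence, for every $\tau>0$,
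$$\operatorname{div}(I)\ge\tau\ \text{ and }\ \rho_i\ge\tau\quad\Longrightarrow\quad |I_i|=|I|+i\ \text{ and }\ \operatorname{div}(I_i)\ge\tau. \tag{1}$$

### 2.3 Chernoff Bounds and MPC Primitives

**Theorem 2** (see [9]). *Let $X$ be a sum of independent $\{0,1\}$ variables with mean $\mu$. Then $\Pr[X\le\mu/2]\le e^{-\mu/8}$, and $\Pr[X\ge2M]\le e^{-M/3}$ for every $M\ge\mu$.*

On $\Theta(n/s)$ machines with $O(s)$ memory each, sorting $O(n)$ records and computing prefix sums under an associative operation take $O(\log_s n)$ rounds [13, 14]. Within the same bound we can make a prescribed number of copies of each record, if there are $O(n)$ copies in total. One prefix sum reserves an interval for each record, and a second fills the interval with copies.

## 3 2-APPROXIMATION MPC ALGORITHMS FOR k-DIVERSITY AND k-CENTER

We first reduce both problems to finding a certificate, using the classical packing–covering argument of [12, 16]. Sections 4 and 5 then show how to find one.

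**Theorem 3.** *If $(D,I)$ is a $k$-certificate, then $D$ is a 2-approximate solution to $k$-center, and $I$ is a 2-approximate solution to $(k+1)$-diversity.*

*Proof.* Let $Q$ be any nonempty set of at most $k$ points of the metric space. Among any $k+1$ points of $V$, two share a nearest point in $Q$. The triangle inequality gives
$$\operatorname{div}_{k+1}(V)\le2\,r(V,Q). \tag{2}$$
If $Q$ is an optimal set of centers, then $r(V,D)\le\operatorname{div}(I)\le\operatorname{div}_{k+1}(V)\le2r(V,Q)$. Taking $Q=D$ gives $\operatorname{div}_{k+1}(V)\le2r(V,D)\le2\operatorname{div}(I)$. ∎

For $k\ge2$, we therefore solve $k$-diversity by computing a $(k-1)$-certificate.

## 4 PRUNING FOR ALL THRESHOLDS

Suppose that GMM is run on a sample of a set $W$. We keep only those points of $W$ that, at some step, were farther away than the point GMM chose.

**Definition 4.** *Let $R\subseteq W\subseteq V$. A point $v\in W$ is a survivor of* GMM$(I,R)$ *if $d(v,I_{i-1})>\rho_i$ for some $1\le i\le q$.*

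Thus, if $W'$ is the set of survivors, then
$$r(W\setminus W',\,I_{i-1})\le\rho_i\qquad\text{for all }1\le i\le q. \tag{3}$$
If $R=W$, there are no survivors. In general, their number is bounded as follows.

**Lemma 5.** *Fix $W$ and a seed $I$, and let $q=k+1-|I|$. Let $R$ be a $p$-sample of $W$, and let $x$ be an integer with $px\ge2q+32\ln n$. With probability at least $1-n^{-4}$, the run* GMM$(I,R)$ *has fewer than $x$ survivors.*

*Proof.* Each point of $W$ has a coin, which shows heads if the point is in $R$. We toss the coins only when needed. In step $i$, list $W\setminus I_{i-1}$ by decreasing distance from $I_{i-1}$, breaking ties as GMM does. Scan the list, skipping points already known to show tails and tossing the other coins, until heads appears.

All points that showed heads earlier belong to $I_{i-1}$. So the point found by the scan is exactly the one that GMM adds. If heads never appears, then $\rho_i=0$. In both cases, every $v\in W$ with $d(v,I_{i-1})>\rho_i$ has been scanned and shows tails. The number of survivors is therefore at most the number of tails tossed.

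No coin is tossed twice, and the process ends no later than the $q$th heads. Extend the sequence of tosses by independent dummy coins. If there are at least $x$ survivors, then the first $x$ tosses contain fewer than $q\le px/2$ heads. By Theorem 2, this has probability at most $e^{-px/8}\le n^{-4}$. ∎

We write $\ell=34\ln n$. The hypothesis of Lemma 5 holds whenever $px\ge q\ell$.

## 5 FINDING k-CERTIFICATES

### 5.1 A Two-Round Algorithm

When the sample and the survivors both fit in one machine, a single pruning step suffices. The central machine tries every prefix of the greedy sequence and completes it greedily from the survivors. For later use, Algorithm 2 starts from an arbitrary partial $k$-certificate $(D,I)$ of deficit $q\ge1$, known to all machines.

**Algorithm 2** Complete$(D,I,p)$

1. Every machine sends a $p$-sample of its points to all machines. Let $R$ be the union of the samples.
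2. Every machine runs GMM$(I,R)$, obtaining sets $I_j$ and radii $\rho_j$, and sends its survivors to the central machine. Let $W'$ be the set of all survivors.
3. For $j=0,\dots,q-1$, the central machine runs GMM$(I_j,W')$. Let $D_j$ and $J_j$ be the sets before and after the last step of this run, and let $\tau_j=\max\{\rho_{j+1},\,r(W',D_j)\}$. Also let $J_q=I_q$.
4. Let $\tau=\min\{\operatorname{div}(I),\tau_0,\dots,\tau_{q-1}\}$. Let $D'=D$ if $\tau=\operatorname{div}(I)$. Otherwise let $D'=D_j$ for an index with $\tau_j=\tau$.
5. Let $j\in\{0,\dots,q\}$ be the largest index with $\rho_j\ge\tau$. Return $(D',J_j)$.

**Lemma 6.** *For every outcome of the sampling, Algorithm 2 returns a $k$-certificate.*

*Proof.* Each $D_j$ has at most $k$ points and contains $I_j$. By (3), it covers the non-survivors with radius $\rho_{j+1}$, so $r(V,D_j)\le\tau_j$. Also $r(V,D)\le\operatorname{div}(I)$. Hence $0<r(V,D')\le\tau$.

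Let $j$ be the index chosen in line 5. It remains to show that $J_j$ has $k+1$ points and diversity at least $\tau$. By (1), we have $|I_j|=|I|+j$ and $\operatorname{div}(I_j)\ge\tau$. This settles the case $j=q$.

If $j<q$, then $\rho_{j+1}<\tau\le\tau_j$, which forces $r(W',D_j)\ge\tau$. This quantity is the last radius of GMM$(I_j,W')$. Applying (1) to that run proves the claim. ∎

**Theorem 7.** *A $k$-certificate can be computed in two MPC rounds using, w.h.p., $O(n/m+m(k+\log n))$ memory per machine. For $m=\Theta(\sqrt{n/(k+\log n)})$, this is $O(\sqrt{n(k+\log n)})$.*

*Proof.* Let $K=2(k+1)+32\ln n$. Run Algorithm 2 on $(\varnothing,\varnothing)$ with $p=\min\{1,\sqrt{K/n}\}$. Only lines 1 and 2 communicate.

By Theorem 2, w.h.p. $|R|\le2\sqrt{nK}$ and each machine samples $O(pn/m+\log n)$ points. In the first round, each machine therefore sends and receives $O(\sqrt{nK}+m\log n)$ words. If $p=1$, there are no survivors. Otherwise, Lemma 5 with $x=\lceil\sqrt{nK}\rceil$ bounds the traffic of the second round by $O(\sqrt{nK})$ w.h.p.

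In line 3, the central machine stores only the numbers $\tau_j$, and it recomputes the two output sets afterwards. The theorem follows from $2\sqrt{nK}\le n/m+mK$. ∎

### 5.2 Reducing the Deficit

With less memory, the survivors must be pruned again. The next run of GMM needs a prefix of the current run as its seed, and the correct prefix is not yet known. Trying every prefix at every level would be too expensive.

Algorithm 3 tries only prefixes whose lengths are multiples of a block size $\beta$. These choices form a tree of height $h$. A node $u$ has four components:

- a seed $I_u$;
- a set $X_u$ of extra centers, which make up for the rounded prefix lengths;
- a set $W_u$ of points that remain to be covered;
- a radius $a_u$ within which all other points are covered.

The input is a partial $k$-certificate $(D,I)$ of deficit $q\ge1$. The parameters are positive integers $B,h$ and probabilities $p_0,\dots,p_{h-1}$ with $p_{h-1}=1$.

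**Algorithm 3** Refine$(D,I)$

1. Let $\beta=\lceil q/B\rceil$ and $e=h(\beta-1)$. Create the root $(I,\varnothing,V,0)$.
2. For $i=0,\dots,h-1$, process all nodes $u=(I_u,X_u,W_u,a_u)$ of depth $i$ in parallel:
   - Take a $p_i$-sample $R_u$ of $W_u$ and run GMM$(I_u,R_u)$. Let $q_u=k+1-|I_u|$, let $I_j,\rho_j$ be the output, and let $W'\subseteq W_u$ be the survivors.
   - Declare $I_{q_u}$ a *candidate*.
   - For each $j\in\{0,\beta,2\beta,\dots\}$ with $j<q_u$, put $j'=\min\{j+\beta,q_u\}$ and create the child
   $$\big(I_j,\ \ X_u\cup(I_{j'-1}\setminus I_j),\ \ W',\ \ \max\{a_u,\rho_{j'}\}\big).$$
3. For each leaf $u$, declare $I_u$ a candidate. Call $u$ *small* if $|I_u|+e\le k$.
4. Let $\tau$ be the minimum of $\operatorname{div}(I)$ and the values $a_u$ of the small leaves. Let $D'=D$ if $\tau=\operatorname{div}(I)$. Otherwise let $D'=I_u\cup X_u$ for a small leaf with $a_u=\tau$.
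5. Let $I'$ be a largest candidate of diversity at least $\tau$. Return $(D',I')$.

Every seed contains $I$ and has at most $k$ points, so $1\le q_u\le q$. Each node has at most $\min\{B,q\}$ children.

**Lemma 8.** *For every outcome of the sampling, Algorithm 3 returns a partial $k$-certificate of deficit less than $hq/B$.*

*Proof.* We first show that every node $u$ of depth $i$ satisfies
$$|X_u|\le i(\beta-1)\qquad\text{and}\qquad r(V\setminus W_u,\ I_u\cup X_u)\le a_u. \tag{4}$$
This is clear at the root. A child of $u$ gains at most $j'-1-j\le\beta-1$ extra centers. Its seed and extra centers together contain both $I_u\cup X_u$ and $I_{j'-1}$. The first of these sets covers $V\setminus W_u$ with radius $a_u$. By (3), the second covers $W_u\setminus W'$ with radius $\rho_{j'}$. This proves (4).

Since $p_{h-1}=1$, every leaf has $W_u=\varnothing$. By (4), a small leaf provides at most $k$ centers that cover $V$ with radius $a_u$. Hence $|D'|\le k$ and $0<r(V,D')\le\tau$.

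To find a large candidate, walk down from the root while maintaining
$$\operatorname{div}(I_u)\ge\tau>a_u. \tag{5}$$
The root satisfies (5). At an internal node $u$ satisfying (5), there are two cases.

*Case 1: $\rho_{q_u}\ge\tau$.* By (1), the candidate $I_{q_u}$ has $k+1$ points and diversity at least $\tau$. We stop.

*Case 2: $\rho_{q_u}<\tau$.* Take the first child whose pair $(j,j')$ has $\rho_{j'}<\tau$. Either $j=0$ or $j$ ends the preceding block, so $\rho_j\ge\tau$. By (1), this child satisfies (5), and we move to it.

If the walk reaches a leaf $u$, then $a_u<\tau$, so $u$ is not small by the definition of $\tau$. Thus $|I_u|\ge k+1-e$. However the walk ends, some candidate of diversity at least $\tau$ has at least $k+1-e$ points. Therefore $r(V,D')\le\tau\le\operatorname{div}(I')$, and the deficit is at most $e<hq/B$. ∎

### 5.3 Small Memory

The cost of Algorithm 3 depends on the deficit rather than on $k$. Each call therefore allows the next one to use a wider and shallower tree, and the heights form a geometric series.

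**Theorem 9.** *Let $s$ be an integer with $k\ln^4n\le s\le n$, and let $t=\log(n/k)/\log(s/k)$. W.h.p., a $k$-certificate can be computed in $O(t\log_s n)$ rounds on $\Theta(n/s)$ machines with $O(s)$ memory each.*

*Proof.* Start from $(\varnothing,\varnothing)$. While the deficit $q$ is positive, broadcast the current pair and set
$$\lambda=\frac{s}{q\ell},\qquad B=\lfloor\lambda\rfloor.$$
The initial value $\lambda_0$ satisfies
$$\lambda_0\ge\frac{s/k}{68\ln n}\ge\frac{(s/k)^{3/4}}{68}\ge\frac{\ln^3n}{68}. \tag{6}$$
We will see that $\lambda$ only increases.

If $B\ge n/s$, we finish with Algorithm 2 and $p=s/n$, distributing the sample by the primitives of Section 2.3. Since $ps\ge s/B\ge q\ell$, the sample and the survivors have size $O(s)$ w.h.p. This takes $O(\log_s n)$ rounds. If $B<n/s$, we call Algorithm 3 as follows.

*Parameters.* Let $h$ be the least integer with $B^{h-1}\ge n/s$. For $0\le i<h$, put
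$$n_i=\lceil n/B^{h-1}\rceil\cdot B^{h-1-i}.$$
Minimality of $h$ gives $B^{h-1}q<(n/s)Bq\le n$. Consequently $n\le n_0\le2n$. Moreover, $n_{h-1}\le s$, while $n_i>s$ for $i\le h-2$.

For $i\le h-2$, set $p_i=s/n_i$. Then $p_in_{i+1}=s/B\ge q\ell$. The tree has $O(B^{h-1}q)=O(n)$ nodes. By Lemma 5, Theorem 2 and a union bound, with probability $1-O(n^{-3})$ every node of depth $i<h$ has
$$|W_u|\le n_i\qquad\text{and}\qquad|R_u|\le2s.$$
The sets $W_u$ at one depth then have total size at most $B^in_i\le2n$. All traces together take $O(B^{h-1}q)=O(n)$ words, and we keep them evenly spread over the machines.

*Implementation.* We do not store the sets $I_u$ and $X_u$. A node is named by its path from the root, which takes $O(\log n)$ bits. It is represented by a header $(|I_u|,\operatorname{div}(I_u),a_u)$ and by one record $(v,d(v,I_u))$ for each $v\in W_u$.

The distance $d(v,I_j)$ is the minimum of $d(v,I_u)$ and the distances from $v$ to the points added in the first $j$ steps. So the records of $R_u$ suffice to run GMM. The trace and the record of $v$ determine whether $v$ survives, as well as its record in each child. The trace and the header determine the headers of the children and the size and diversity of the candidate.

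A level $i$ is processed in three steps. The last two are needed only for $i\le h-2$.

1. Assign nodes to machines by prefix sums of the weights $|R_u|+q$. Each weight is $O(s)$, and their sum is $O(n)$. Gather each sample on its machine and compute the trace.
2. Split each $W_u$ into at most $2n_i/s$ pieces of at most $s$ records. There are at most $4n/s$ pieces overall. Send the trace of $u$ to each of its pieces and discard the non-survivors.
3. Copy the survivors of $u$ once per child. This gives at most $Bn_{i+1}=n_i$ records. Split them into pieces as in step 2, supply the trace again, and update the stored distances.

Each step uses a constant number of the primitives of Section 2.3 on $O(n)$ words, so a level takes $O(\log_s n)$ rounds. The choices in lines 4 and 5 are made by sorting. The two chosen sets are assembled from $I$ and the relevant parts of the traces on their paths, which contain $O(k)$ points. One call therefore takes $O(h\log_s n)$ rounds.

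*Number of levels.* We have
$$h\le2+\frac{\log(n/s)}{\log B}\le\frac{3\log(n/s)}{\log B},$$
where the second inequality uses $B<n/s$. In particular $h=O(\log n)$, so (6) gives $\lambda\ge4h^2$. By Lemma 8, the new deficit is less than $2hq/\lambda\le q/\sqrt\lambda$. Unless the deficit becomes zero, the next value of $\lambda$ is thus at least $\lambda^{3/2}$.

By (6), $\lambda_0/2\ge\sqrt{s/k}$. In call number $j=0,1,\dots$, we therefore have
$$B\ge(\lambda_0/2)^{(3/2)^j}\ge(s/k)^{(3/2)^j/2},\qquad\text{and so}\qquad h\le6t\,(2/3)^j.$$
The heights sum to at most $18t$. A union bound over the $O(\log n)$ calls completes the proof. ∎

### 5.4 Small Communication

The preceding implementation moves the whole input between machines. With a narrower tree, it is enough to communicate samples and traces.

**Theorem 10.** *Let $\delta\in(0,1]$ be a constant, and let $m=n^\gamma$ with $0\le\gamma\le1$. A $k$-certificate can be computed in $O(\delta^{-2}(1+\gamma/\delta))$ rounds using, w.h.p., $O(kn^\delta)$ communication and $O(n/m+kn^\delta)$ memory per machine.*

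*Proof.* Let $s=(k+1)n^\delta$, and let $h_0$ be the power of two in $[3/\delta,6/\delta)$. Starting from $(\varnothing,\varnothing)$, we run stages $h=h_0,h_0/2,\dots,2$, and stop as soon as the deficit $q$ is zero. Throughout stage $h$ we maintain
$$q\,n^{3/h}\le s, \tag{7}$$
which holds initially. The stage makes $6h$ calls to Algorithm 3, with height $h$ and
$$B=\lceil n^{1/h^2}\rceil,\qquad n_i=\lceil n^{1-i/h}\rceil,\qquad p_i=\min\{1,\ q\ell/n_{i+1}\}.$$
Here $p_{h-1}=1$ because $n_h=1$.

By Lemma 8, each call divides the deficit by at least $B/h\ge n^{1/(2h^2)}$. The stage thus divides it by at least $n^{3/h}$, which establishes (7) for $h/2$. After the last stage we have $qn^3\le s\le n^2$, so $q=0$. The total number of levels is at most $\sum_h6h^2=O(\delta^{-2})$.

Every machine stores the current pair and all traces of the current call. From these it can determine which of its points belong to any $W_u$, and it can execute lines 3–5 by itself. At each level, the machines send the samples to the central machine, which computes and broadcasts the traces.

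The tree has $O(B^h)=O(n^{1/h})$ nodes. By Lemma 5 and Theorem 2, w.h.p. every node of depth $i<h$ has $|W_u|\le n_i$ and $|R_u|=O(q\ell n^{1/h})$. By (7), the samples of a level have total size $O(q\ell n^{2/h})=O(s)$.

The traces have total size $O(qn^{1/h})$. By (7), they can be broadcast along a tree of fan-out $\lceil n^{2/h}\rceil\ge n^{\delta/3}$ with $O(s)$ communication per machine. This takes $O(1+\gamma/\delta)$ rounds per level. ∎

For constant $\gamma>0$, the choice $\delta=\gamma$ gives the factor 2 with $O(mk)$ communication in $O(1/\gamma^2)$ rounds.

## 6 LOWER BOUNDS

We call an algorithm *point-based* if it obeys three rules:

- A machine obtains a new point only by receiving it from a machine that holds it.
- A machine evaluates distances only between points that it holds.
- The central machine outputs only points that it holds.

Only points count towards memory and communication. All other messages, and all local computation, are free. The class contains our algorithms and those of [15, 18, 22].

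### 6.1 The Hard Instances

Fix a number of rounds $t$ and an integer $L\ge2$. Let $P=4(t+1)$, assume $k\ge P$, and put $g=\lfloor k/P\rfloor$. The instance has $P$ *rows*, each made of $g$ *cells* of $L^t$ points. The rows and cells are known to the algorithm. The following independent random choices are hidden from it.

- The cells of each row are assigned to *groups* $1,\dots,g$ by a uniformly random bijection. Each group thus has one cell from each row.
- Each cell has a uniformly random chain $A_1\supset A_2\supset\dots\supset A_{t+1}$, where $A_1$ is the whole cell and $|A_j|=L^{t+1-j}$.

The *type* of a point is the largest $j$ for which it lies in $A_j$. The unique point of type $t+1$ in a cell is its *top* point. Distances between distinct points are as follows.

| Pair of points | $k$-diversity | $k$-center |
|---|---|---|
| different groups | 3 | 3 |
| same cell | 1 | 2 |
| same group, different cells, different types | 2 | 3 |
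| same group, different cells, same type | 3 if both are top, otherwise 1 | 1 if one is in row 1, otherwise 2 |

Finally, we add *isolated* points at distance 3 from all others. We add $k-Pg$ of them for $k$-diversity and $k-Pg/2$ for $k$-center.

**Lemma 11.** *Both distance functions are metrics. For either problem, a solution with approximation factor below 3 contains top points from at least $g/2$ groups.*

*Proof.* The triangle inequality can fail only if two points at distance 3 are both at distance 1 from a third point. Distance 1 occurs only within a group. In the diversity instance, two points of one group at distance 3 are top points of different cells, and a top point is at distance 1 only from points of its own cell. In the center instance, points at distance 1 have the same group and type, and all points of one group and type are within distance 2. So both functions are metrics.

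For diversity, the top points and the isolated points form a $k$-set of diversity 3. A $k$-set of diversity greater than 1 has at most one point per cell, and hence exactly one. In each group it has at most one point of each type $1,\dots,t$. As $P>t$, it contains a top point of every group.

For $k$-center, take the isolated points and, for each group and type, one point from row 1 and one from row 2. These $k$ centers give radius 1. A solution of radius below 3 contains all isolated points, so it has at most $Pg/2$ other centers. A top point is within distance 2 only of its own cell and the top points of its group. Thus a group with no chosen top point needs a center in each of its $P$ cells. There are at most $g/2$ such groups. ∎

In the proofs below, the algorithm succeeds with probability at least $1/2$ on every input. By averaging, we fix its random bits so that it succeeds with probability at least $1/2$ on the random instance. By Lemma 11, the expected number of groups with a top point in the output is then at least $g/4$.

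### 6.2 Memory in One and Two Rounds

**Theorem 12.** *Let $12\le k\le n/8$. Suppose that a point-based algorithm on $m$ machines of memory $s$, with $ms=O(n)$, approximates $k$-center or $k$-diversity within a factor below 3 with probability at least $1/2$. Then $s=\Omega(n)$ if it uses one round, and $s=\Omega(\sqrt{nk})$ if it uses two.*

*Proof.* Let $t\in\{1,2\}$ be the number of rounds, and let $L=\lfloor(n/(2k))^{1/t}\rfloor\ge2$. The instance has at most $n$ points, and $gL^t=\Theta(n)$. We may assume $m>P$, since otherwise storing $n$ points already needs $s=\Omega(n)$.

Spread each row evenly over its own $\lfloor(m-1)/P\rfloor$ non-central machines, and spread the isolated points evenly over the non-central machines. Distances within a row do not depend on the hidden choices. The sets $H_1,\dots,H_m$ held by the machines after round 1 are therefore fixed, and each has size at most $s$.

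If $t=1$, each point held by the central machine is top with probability at most $1/L$. Hence $s/L\ge g/4$, and $s=\Omega(n)$.

Now let $t=2$. Reveal the groups and all sets $A_2$, and call the points of these sets *deep*. A deep point is *exposed* if some $H_i$ contains it together with a deep point from another cell of its group. Two fixed points of different rows are both deep and in the same group with probability $1/(gL^2)$. So the number $Z$ of exposed points satisfies
$$E[Z]\le\frac{ms^2}{gL^2}.$$
Given what has been revealed, the top point of each cell is uniform among its $L$ deep points, independently across cells.

Next reveal which exposed points are top. This determines all distances inside each $H_i$. Indeed, for two points of $H_i$ in different cells of one group, either one has type 1 or both are exposed. Consequently, it also determines the set $H$ of at most $s$ points held by the central machine after round 2. Every top point in $H$ falls into one of three classes.

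1. It is exposed. The expected number of exposed top points is $E[Z]/L$.
2. Its cell has more than $L/2$ exposed points. There are at most $2Z/L$ such cells.
3. It is unexposed, and its cell has at least $L/2$ unexposed deep points. Each point of $H$ with these properties is top with conditional probability at most $2/L$.

Therefore
$$\frac g4\le\frac{3ms^2}{gL^3}+\frac{2s}{L}.$$
Since $ms=O(n)=O(gL^2)$, the right-hand side is $O(s/L)$. Hence $s=\Omega(gL)=\Omega(\sqrt{nk})$. ∎

### 6.3 Communication in More Rounds

**Theorem 13.** *Let $k,m>4(t+1)$ and $n\ge2^tmk$. Suppose that a $t$-round point-based algorithm approximates $k$-center or $k$-diversity within a factor below 3 with probability at least $1/2$. If each machine sends at most $s$ points per round, then*
$$s=\Omega\!\left(\frac{k}{t^3}\Big(\frac{n}{mk}\Big)^{1/t}\right).$$

*Proof.* Let $L=\lfloor(n/(mk))^{1/t}\rfloor\ge2$. Place each row on its own non-central machine, and put the isolated points with row 1. No machine holds more than $n/m$ points. Reveal the groups at the start.

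A point *moves* in the first round in which its initial machine sends it. A group becomes *spoiled* in round $j$ if one of its points of type greater than $j$ moves in that round, and it stays spoiled afterwards. After round $j$, reveal the sets $A_{j+1}$ of all cells, and all types in the spoiled groups.

We claim that the information revealed so far determines the messages of round $j+1$. The only distances in question are between different cells of an unspoiled group. If a machine holds two such points, at least one of them has moved, and so has type at most $j$. All points of types $1,\dots,j$ are known, together with their types. The distance is therefore determined, and the claim follows by induction on $j$.

Given the revealed information, each set $A_{j+2}$ in an unspoiled group is a uniformly random subset of $A_{j+1}$ of relative size $1/L$. At most $Ps$ points move in round $j+1$. Each of them spoils a previously unspoiled group with conditional probability at most $1/L$. After $t$ rounds, the expected number of spoiled groups is thus at most $tPs/L$.

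A top point in the output must have moved in some round $j\le t$, so its group is spoiled. Hence $tPs/L\ge g/4$, which gives the bound. ∎

In particular, suppose that $mk\le n^{1-c}$ for a constant $c>0$, and that $k$ and $m$ are sufficiently large. Then communication $O(kn^\delta)$ requires at least $c/\delta$ rounds. So the factor $n^\delta$ in Theorem 10 cannot be made polylogarithmic by a constant-round point-based algorithm.

## 7 ANOTHER APPLICATION: k-SUPPLIER

The input to $k$-supplier is a set $C$ of customers and a set $S$ of suppliers, with $n$ points in total. The goal is a set $Q\subseteq S$ of at most $k$ suppliers that minimizes $r(C,Q)$. Any factor below 3 is NP-hard [16].

**Algorithm 4** 3-Approximation MPC $k$-Supplier

1. If $|C|\le k$, let $D=C$. Otherwise compute a $k$-certificate $(D,I)$ for $C$.
2. For each point of $D$, find a nearest supplier. Return the set $Q$ of these suppliers.

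**Theorem 14.** *Algorithm 4 is a 3-approximation for $k$-supplier in every metric space. W.h.p., it can be implemented in four rounds with the memory of Theorem 7, or within the bounds of Theorem 9 or Theorem 10.*

*Proof.* Let $r^*$ be the optimal radius. If $|C|>k$, apply (2) with $V=C$ and an optimal set of suppliers. This gives $r(C,D)\le\operatorname{div}(I)\le2r^*$. If $|C|\le k$, then $r(C,D)=0$. Every point of $D$ is a customer, so it has a supplier within distance $r^*$. Hence $r(C,Q)\le3r^*$.

For line 2, the central machine broadcasts $D$. Each machine reports its nearest supplier to each point of $D$, and the reports are combined by taking minima. Done directly, this takes two rounds and $O(mk)$ communication. In the settings of Theorems 9 and 10, we use trees of fan-out $\lfloor s/k\rfloor$ and $\lceil n^\delta\rceil$. These have depth $O(\log(n/k)/\log(s/k))$ and $O(1+\gamma/\delta)$, respectively. ∎

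## 8 CONCLUSION

The optimal sequential factors for $k$-center, $k$-diversity and $k$-supplier can be achieved exactly in a constant number of MPC rounds with local memory $O(kn^\delta)$. For the first two problems and $k\ge\log n$, two rounds and memory $O(\sqrt{nk})$ suffice. This is optimal among point-based algorithms with linear total memory.

Two questions remain. With communication $O(mk)$ on $m=n^\gamma$ machines, our exact algorithm takes $O(1/\gamma^2)$ rounds. The lower bound is $\Omega(1/\gamma)$, and [15] achieves this dependence on $\gamma$ for the factor $2+\varepsilon$ with $\tilde O(mk)$ communication. We do not know whether the exact factor requires the additional rounds. We also do not know whether Theorems 12 and 13 extend to algorithms that encode points arbitrarily.
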